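# A One-Sine-Wave Proof of the Noise Lower Bound for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by adding noise to its input. The main theorem of *A Unified framework for randomized smoothing based certified defenses* states that certifying an $\ell_\infty$ radius $r$ in dimension $d$, with divergence budget $\epsilon$, requires noise of expected $\ell_\infty$ norm $\Omega(r\sqrt{d/\epsilon})$. Its proof imports a privacy lower bound built on fingerprinting codes. This raises two questions: (i) whether the theorem has a short proof from first principles, and (ii) how much of the robustness assumption it needs. We show that it follows from testing the noisy input against a sine wave in a random diagonal direction. The proof uses a trigonometric identity and the Cauchy–Schwarz inequality, gives explicit constants in every dimension, and needs only a bound on total variation distance. The companion $\ell_2$ bound follows by rescaling.

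## 1 Introduction

Small changes to an image can alter the prediction of a neural network, and certified defenses aim to rule this out by proof. Randomized smoothing does so by classifying $x+z$ in place of $x$, where $z$ is random noise (Lecuyer et al., 2018; Cohen et al., 2019). More noise permits a larger certified radius but hides more of the input, so it is important to know how little noise can suffice. The paper named above, which we cite as [UF], answers this for robustness measured by the maximal relative Rényi divergence $D_{MR}$. Its Theorem 17 shows that noise of constant size certifies an $\ell_\infty$ radius of only $O(1/\sqrt d)$, and its Theorem 12 is the $\ell_2$ version. Both rest on a deep result about private data release. Is that depth needed?

We show that it is not. Moving the input between opposite corners of a cube shifts the phase of a sine wave that runs along the diagonal joining them. A robust mechanism must hide this shift, so its noise must be large along every diagonal. Our contributions are three-fold:

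1. We prove Theorems 12 and 17 of [UF] by this argument. The whole proof is Lemma 8 and Appendix B.
2. We obtain a stronger statement, which assumes only a total variation bound and controls $\mathbb E\|z\|_2/\sqrt d\le\mathbb E\|z\|_\infty$. It also gives the second-moment bound of Blum et al. (2020).
3. Independently of the main proof, Appendix C treats input-dependent noise, large budgets and $D_\infty$ robustness, and shows that $\epsilon=O(d)$ is the exact range in which these bounds hold.

Table 1 lists the results.

| Result in [UF] | Robustness | Lower bound on $\mathbb E\Vert z\Vert_\infty$ | Here |
|---|---|---|---|
| Theorem 12 | $D_{MR}$, $\ell_2$ | $\frac14e^{-\epsilon}\,r/\sqrt\epsilon$ | Theorem 5 |
| Theorem 17 (main) | $D_{MR}$, $\ell_\infty$ | $\frac14e^{-\epsilon}\,r\sqrt{d/\epsilon}$ | Theorem 6 |
| Theorem 16 | $D_\infty$, $\ell_\infty$ | $\Omega(rd/\epsilon)$ for $\epsilon=O(d)$ | Theorem 9 |

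Table 1: The lower bounds proved in this paper.

## 2 Related Work

Earlier proofs of such bounds follow three routes. The first goes through differential privacy. [UF] converts $D_{MR}$ robustness to approximate privacy and invokes the fingerprinting bound of Steinke & Ullman (2016). Bun & Steinke (2016, §§5–6) reach the same rate for one-way marginals without fingerprinting, by proving group privacy for Rényi divergences and then bounding a mutual information from both sides. The second route uses Banach space cotype (Yang et al., 2020) and concerns a different notion of certification.

The third route projects the noise onto lines, and it is the closest to ours. Blum et al. (2020) prove a one-dimensional bound by controlling the mass of every short interval with a telescoping sum, covering a long interval with short ones, and optimizing Markov's inequality. They then construct orthogonal corners of the cube and add up second moments. Nikolov & Tang (2023) use the Rényi divergence of order two to bound second moments of unbiased mechanisms. A lower bound on a second moment does not imply one on a first moment, although the one-dimensional lemma of Blum et al. could be used to obtain the rate in [UF].

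We take the use of total variation and of cube diagonals from Blum et al. Our simplification replaces their one-dimensional analysis with a single identity, and their orthogonal system with an average over signs. Bounding total variation from below by trigonometric test functions is a classical device; see Krishnamurthy et al. (2020) for its use on mixture models.

## 3 Noise Lower Bounds from a Sine Wave

We begin with the notions used in [UF]. Throughout, $d\ge1$, $r,\epsilon>0$, and logarithms are natural. A divergence between random vectors means the divergence between their laws.

**Definition 1 (Divergences).** *For $P\ll Q$ with $w=dP/dQ$, and for $a>1$, let*

$$D_a(P\|Q)=\frac{\log\mathbb E_Q[w^a]}{a-1},\qquad D_{MR}(P\|Q)=\sup_{a>1}\frac{D_a(P\|Q)}{a},\qquad D_\infty(P\|Q)=\log\operatorname{ess\,sup}w.$$

*All three are infinite if $P\not\ll Q$. For any $P,Q$, let $\mathrm{TV}(P,Q)=\sup_S\,(P(S)-Q(S))$.*

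**Definition 2 (Robustness [UF]).** *A randomized map $\mathcal A$ is $(r,D,\|\cdot\|,\epsilon)$-robust if $D(\mathcal A(x)\|\mathcal A(x'))\le\epsilon$ for all inputs with $\|x-x'\|\le r$. It is a smoothing mechanism if $\mathcal A(x)=x+z$ on $\mathbb R^d$, where the law of $z$ does not depend on $x$.*

**Remark 3 (The statement being proved).** The lower bounds of [UF] for $D_{MR}$ concern budgets $\epsilon\le O(1)$. This is a hypothesis of its Theorem 12 and of the lemma behind its Theorem 17. [UF] also writes $\mathcal A$ as a map from a cube $[0,L]^d$ to itself, with $L=r$ or $L=r/\sqrt d$, which cannot be meant literally. If $z$ is independent of $x$, it forces $z=0$. If $z$ may depend on $x$, a constant map is a counterexample. The later version (Zheng et al., 2020) states both theorems on $\mathbb R^d$ with $\epsilon\le O(1)$, and we prove them for smoothing mechanisms in that setting. Appendix C covers the other readings: input-dependent noise on $\mathbb R^d$, the cube with the accuracy hypothesis needed by the proof in [UF], and larger $\epsilon$.

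Both $D_{MR}$ bounds come from the following theorem, which assumes no symmetry, density or independence of coordinates.

**Theorem 4 (Sine Wave Bound).** *Let $0<\delta<1$, and let $z$ be a random vector in $\mathbb R^d$ with $\mathrm{TV}(z+rs,\,z-rs)\le\delta$ for all $s\in\{\pm1\}^d$. Then*

$$\mathbb E\|z\|_2\ \ge\ \frac{1-\delta^2}{4\delta}\,rd.$$

The proofs of this theorem and the next two are in Appendix B.

### 3.1 The Cost of $\ell_2$-normed Robustness

An $\ell_2$ ball of radius $r$ contains the corners $rs/\sqrt d$. Applying Theorem 4 to them gives Theorem 12 of [UF].

**Theorem 5.** *If a smoothing mechanism $\mathcal A(x)=x+z$ is $(2r,D_{MR},\|\cdot\|_2,\frac\epsilon2)$-robust, then*

$$\mathbb E\|z\|_\infty\ \ge\ \frac{\mathbb E\|z\|_2}{\sqrt d}\ \ge\ \frac{e^{-\epsilon}}4\cdot\frac r{\sqrt\epsilon}.$$

For comparison, Gaussian noise with $\sigma=2r/\sqrt\epsilon$ has this robustness ([UF], Theorem 10). It satisfies $\mathbb E\|z\|_\infty=O(\sigma\sqrt{\log 2d})$, so we recover its near optimality. It also satisfies $\mathbb E\|z\|_2\le\sigma\sqrt d$, so in expected Euclidean norm it is optimal within the dimension-free factor $8e^\epsilon$.

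### 3.2 The Cost of $\ell_\infty$-normed Robustness

An $\ell_\infty$ ball of radius $r$ contains the corners $rs$ themselves. This gives the main theorem of [UF].

**Theorem 6 (Main Theorem).** *If a smoothing mechanism $\mathcal A(x)=x+z$ is $(2r,D_{MR},\|\cdot\|_\infty,\frac\epsilon2)$-robust, then*

$$\mathbb E\|z\|_\infty\ \ge\ \frac{\mathbb E\|z\|_2}{\sqrt d}\ \ge\ \frac{e^{-\epsilon}}4\cdot\frac{r\sqrt d}{\sqrt\epsilon}.$$

*In particular, if $\epsilon\le O(1)$ and $\mathbb E\|z\|_\infty\le\alpha$, then $\alpha\ge\Omega(r\sqrt d/\sqrt\epsilon)$.*

Solving for the radius gives $r\le4e^\epsilon\alpha\sqrt{\epsilon/d}$, which is the $O(1/\sqrt d)$ barrier.

**Remark 7 (Second moments).** Using $1-\cos u\le u^2/2$ in place of $1-\cos u\le|u|$ in the proof of Theorem 4 gives $\mathbb E\|z\|_2^2\ge r^2d^2(1-\delta^2)/(4\delta^2)$. Suppose that every shift of $\ell_p$ norm at most $R$ moves $z$ by at most $\delta$ in total variation. Taking $2r=Rd^{-1/p}$ yields

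$$\mathbb E\|z\|_2^2\ \ge\ \frac{R^2d^{2-2/p}}{16}\cdot\frac{1-\delta^2}{\delta^2}.$$

This implies the bound of Blum et al. (2020), which has $800$ in place of $16$ and $1-\delta$ in place of $1-\delta^2$.

## 4 Conclusion

The dimension barrier for randomized smoothing follows from two facts: (i) noise that hides the phase shift of a sine wave is large in the direction of that wave, and (ii) noise that is large along every diagonal of the cube has large Euclidean norm. Of the Rényi divergences that define $D_{MR}$ robustness, only the one of order two is needed.

## References

[UF] Anonymous. A Unified framework for randomized smoothing based certified defenses. Manuscript submitted for double-blind review.

B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. arXiv:2201.04845, 2022.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517, 2020.

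J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47:119–137, 1979.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. arXiv:1902.02918, 2019.

Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62(2), 2016.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

A. Krishnamurthy, A. Mazumdar, A. McGregor, and S. Pal. Algebraic and analytic approaches for parameter learning in mixture models. In *ALT*, 2020.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. arXiv:1802.03471, 2018.

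I. Mironov. Rényi differential privacy. In *CSF*, 2017.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. arXiv:2002.08118, 2020.

T. Zheng, D. Wang, B. Li, and J. Xu. Towards assessment of randomized smoothing mechanisms for certifying adversarial robustness. arXiv:2005.07347, 2020.

## A Total Variation Background

The supremum defining $\mathrm{TV}(P,Q)$ is attained on the set where the density of $P$ exceeds that of $Q$, and equals $\frac12\int|dP-dQ|$. Hence

$$\mathbb E_Ph-\mathbb E_Qh\le2\,\mathrm{TV}(P,Q)\qquad\text{whenever }|h|\le1.\tag{1}$$

We also need a weak form of the inequality of Bretagnolle & Huber (1979), which we prove directly.

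**Lemma 8.** *If $D_{MR}(P\|Q)\le\epsilon/2$, then $\mathrm{TV}(P,Q)^2\le1-e^{-\epsilon}$.*

*Proof.* Let $w=dP/dQ$, $S=\{w>1\}$ and $\tau=P(S)-Q(S)=\mathrm{TV}(P,Q)$. Since $D_2(P\|Q)\le\epsilon$, we have $\mathbb E_Q(w-1)^2\le e^\epsilon-1$. Also $Q(S)\le1-\tau\le1-\tau^2$. By Cauchy–Schwarz,

$$\tau^2=\big(\mathbb E_Q[(w-1)\mathbf 1_S]\big)^2\le(e^\epsilon-1)(1-\tau^2),$$

which rearranges to the claim. □

## B Omitted Proofs

*Proof of Theorem 4.* Let $t=2\arctan(\delta)/(rd)$, so that $\sin(trd)=2\delta/(1+\delta^2)$ and $t\le2\delta/(rd)$. For $s\in\{\pm1\}^d$, apply (1) to $h(y)=\sin(t\langle s,y\rangle)$ and the vectors $z\pm rs$:

$$2\delta\ \ge\ \mathbb E\big[\sin(t\langle s,z\rangle+trd)-\sin(t\langle s,z\rangle-trd)\big]\ =\ 2\sin(trd)\,\mathbb E\cos(t\langle s,z\rangle).$$

Thus $\mathbb E\cos(t\langle s,z\rangle)\le(1+\delta^2)/2$. Since $1-\cos u\le|u|$,

$$\frac{1-\delta^2}2\ \le\ t\,\mathbb E|\langle s,z\rangle|\ \le\ \frac{2\delta}{rd}\,\mathbb E|\langle s,z\rangle|.$$

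Average over uniform $s$ and use $\mathbb E_s|\langle s,z\rangle|\le(\mathbb E_s\langle s,z\rangle^2)^{1/2}=\|z\|_2$. □

*Proof of Theorems 5 and 6.* In Theorem 6, the inputs $\pm rs$ are at $\ell_\infty$ distance $2r$. By Lemma 8, Theorem 4 applies with $\delta^2=1-e^{-\epsilon}\le\epsilon$. Therefore

$$\sqrt d\;\mathbb E\|z\|_\infty\ \ge\ \mathbb E\|z\|_2\ \ge\ \frac{e^{-\epsilon}\,rd}{4\sqrt\epsilon}.$$

In Theorem 5, the inputs $\pm rs/\sqrt d$ are at $\ell_2$ distance $2r$, so the same holds with $r/\sqrt d$ in place of $r$. □

## C More Results (Input-Dependent Noise and Large Budgets)

The proofs above do not use this appendix.

### C.1 Arbitrary Mechanisms

The next proof adapts the packing argument of Hardt & Talwar (2010), which Bun & Steinke (2016) extended to Rényi divergences. Its first step is the probability preservation inequality of Mironov (2017), optimized over the order as in Balle et al. (2022). Following a single event avoids both group privacy for divergences and mutual information.

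**Theorem 9.** *Let $(D,\theta)$ be $(D_{MR},\frac12)$ or $(D_\infty,1)$. Let $\rho,\gamma,\alpha,K>0$ and $L\in(0,\infty]$ satisfy $\gamma\le Kd$, $\rho\le L$ and $\alpha\le L/10$. Let $\mathcal A$ be any randomized map from $[0,L]^d$ (from $\mathbb R^d$ if $L=\infty$) to $\mathbb R^d$ that is $(\rho,D,\|\cdot\|_\infty,\gamma)$-robust and has $\mathbb E\|\mathcal A(x)-x\|_\infty\le\alpha$ for all $x$. Then*

$$\alpha\ge c_K\,\rho\,(d/\gamma)^\theta,$$

*where $c_K>0$ depends only on $K$.*

Take $\gamma=\epsilon/2$. Then $\rho=r$ gives Theorems 16 and 17 of [UF], and $\rho=r/\sqrt d$ gives its Theorem 12. On $\mathbb R^d$ the conditions involving $L$ are void. On the cubes of [UF], where $L=\rho$, the condition $\alpha\le L/10$ is the accuracy hypothesis of its Lemma 26.

*Proof.* Put $\psi(p)=(\log\frac1p)^\theta$. Let $P,Q$ be the output laws at two inputs within distance $\rho$. They have the same null sets. We claim that for every event $S$ with $P(S)>0$,

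$$\psi(Q(S))\le\psi(P(S))+\gamma^\theta.\tag{2}$$

For $D_\infty$ this is just $P(S)\le e^\gamma Q(S)$. For $D_{MR}$, write $u=\psi(P(S))$ and $v=\psi(Q(S))$. We may assume $0<u<v<\infty$. Hölder's inequality gives $P(S)^a\le e^{a(a-1)\gamma}Q(S)^{a-1}$ for all $a>1$, that is, $v^2/a-u^2/(a-1)\le\gamma$. At $a=v/(v-u)$ this reads $(v-u)^2\le\gamma$, which proves (2).

Call an integer $m\ge2$ admissible if $10(m-1)\alpha\le L$. For such $m$, the open $\ell_\infty$ balls of radius $5\alpha$ around the inputs in $10\alpha\{0,\dots,m-1\}^d$ are disjoint. So one of them, say $S$ with center $x$, has $\Pr[\mathcal A(0)\in S]\le m^{-d}$. Markov's inequality gives $\Pr[\mathcal A(x)\in S]\ge\frac45$, and $\psi(\frac45)\le\frac12$. Applying (2) along the segment from $x$ to $0$, in at most $1+10m\alpha/\rho$ steps, yields

$$(d\log m)^\theta\le\tfrac12+(1+10m\alpha/\rho)\,\gamma^\theta.\tag{3}$$

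Let $M=\lceil e^{(1+\sqrt K)^2}\rceil$, so that $(d\log M)^\theta\ge d^\theta+\gamma^\theta$. If $M$ is admissible, (3) gives $d^\theta/2\le10M\alpha\gamma^\theta/\rho$. Otherwise $10M\alpha>L\ge\rho$. In that case we use $m=2$, which is always admissible. Since $(\log2)^\theta-\frac12\ge\frac16$, (3) gives

$$d^\theta/6\le(1+20\alpha/\rho)\gamma^\theta\le20M\alpha\gamma^\theta/\rho.$$

In both cases $c_K=1/(120M)$ works. □

### C.2 The Range of the Budget

No bound of this form holds with a uniform constant as $\gamma/d\to\infty$, because the noise can then be exponentially small. In one dimension this effect is known from the staircase mechanism (Geng & Viswanath, 2016).

**Proposition 10.** *For $\gamma\ge2d$, there is a smoothing mechanism that is $(1,D,\|\cdot\|_\infty,\gamma)$-robust for both $D=D_\infty$ and $D=D_{MR}$, with $\mathbb E\|z\|_\infty\le2e^{1-\gamma/(2d)}$.*

*Proof.* Let $\eta=e^{1-\gamma/(2d)}\le1$. Let $b$ be the uniform density on $[-\eta,\eta]^d$, and let $q(y)=\frac{d^d}{2^dd!}e^{-d\|y\|_\infty}$. Under $q$, the norm $\|y\|_\infty$ has the Gamma law with shape $d$ and mean $1$. Give $z$ the density $p=(1-\eta)b+\eta q$, so that $\mathbb E\|z\|_\infty\le2\eta$.

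On the support of $b$ we have $q\ge(2e)^{-d}$. Hence $\eta q\le p\le(e/\eta)^dq$ everywhere. For $\|y-y'\|_\infty\le1$ we have $q(y)\le e^dq(y')$, and so

$$p(y)/p(y')\le e^{2d}\eta^{-d-1}\le(e/\eta)^{2d}=e^\gamma.$$

This proves $D_\infty$ robustness, and $D_{MR}\le D_\infty$ gives the rest. □
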